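\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{o_{\mathbb{P}}}
\begin{document}

\title{A Sharp Efficiency Bound for Convolution-type Specification Tests in Auto-regressive Processes with Normal Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper bounds the local power of specification tests that use a first-order auto-regression only through the marginal distributions of its observations and residuals, as the convolution-type test of Kim and Kim does. The innovations are normal, the parameter is fitted by least squares, and the null mean function is non-constant with Lipschitz constant at most $\rho<1$. Against every root-$n$ misspecification of the mean that is orthogonal to constants, to the mean function and to its parameter gradient, the Pitman efficiency is at most $\rho^2$. This covers all measurable functions of the order statistics, a rounded parameter estimate and a residual histogram with cell width of larger order than $1/n$. The bound is reached exactly for quadratic departures from a linear model with slope $\pm\rho$. Without the residuals, the sharp bound is $3\rho^4/(1+\rho^2+\rho^4)$. Two-sided bounds are obtained for volatility alternatives.
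\end{abstract}

\section{Introduction}

Let $X_0,\ldots,X_n$ be observations from the stationary model
\begin{equation}\label{model}
X_i=m(X_{i-1})+\epsilon_i,\qquad i\in\mathbb Z,
\end{equation}
where the $\epsilon_i$ are independent and identically distributed (iid), and $m$ has Lipschitz constant at most $\rho<1$. We ask how powerful a test of $m\in\{m_\theta\}$ can be if it only compares marginal distributions.

Several tests are of this kind. A\"it-Sahalia (1996) and Corradi and Swanson (2005) check the marginal density or distribution function of the data against the one implied by the model. Kim, Zhang and Wu (2015) obtain the implied density by convolving the laws of the fitted values and the residuals. Kim and Kim (2016), and later Kim, Koul and Kim (2023), do this with distribution functions. They obtain a root-$n$ statistic, study its null limit, and report high power in simulations.

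The rate does not say how much information the comparison discards. Pritsker (1998) documents the poor finite-sample behavior of the density test, while Martin, Nishiyama and Stachurski (2011) give a marginal test with power against root-$n$ alternatives. Janssen (2000) and Escanciano (2009) show that a given omnibus test is powerful in only a few directions. Their results leave open whether another weight or norm could make the convolution test efficient in a direction chosen in advance.

For normal innovations and least squares fitting, we show that it cannot. If the mean is misspecified in a direction orthogonal to $1$, $m$ and $\partial m_\theta/\partial\theta$, every marginal test (defined in Section 2) needs asymptotically at least $\rho^{-2}$ times as many observations as the score test. The constant is best possible, and convolution-type tests approach it. At the value $\rho=0.3$ used by Kim and Kim, the factor exceeds 11. It exceeds 45 for tests that use the known innovation law in place of the residuals. We know of no earlier bound of this type.

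The proof has two parts. The first shows that arbitrary measurable tests do no better locally than linear statistics. The closest work concerns the broken sample problem (Bai and Hsing 2005; Jiao, Wu and Xu 2025), where iid pairs have lost their pairing. Here the data are dependent, and each residual is an exact function of two observations. Kessler, Schick and Wefelmeyer (2001) treat the different problem in which the path is observed but only its marginal law is modeled.

The second part is a sharp inequality for the non-additive component of a function of $m(X_0)+\epsilon_1$. Expressing that component through derivatives of a conditional mean is an idea of Brown (1982) and Johnson and Barron (2004). The basic projection inequality of the latter paper gives only the efficiency bound 1 here. To reach $\rho^2$ we prove, for one-dimensional Lipschitz images of a normal law, a version of the second-order Poincar\'e inequality that Cordero-Erausquin, Fradelizi and Maurey (2004) obtained under strong log-concavity.

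Section 2 defines the tests, lists the assumptions and proves four lemmas. Section 3 derives the power envelope and the efficiency bounds. Section 4 applies them to the simulation design of Kim and Kim.

\section{Methodology}

Let $m=m_{\theta_0}$ with $\theta_0\in\R^d$, and let $\hat\theta$ estimate $\theta_0$. Kernel estimates use a bandwidth $b$ and a symmetric probability density $K$ of bounded support. Let $\hat F_k$ be the kernel distribution function estimate from $X_1,\ldots,X_n$. Let $\hat F_c$ be the convolution of the kernel estimates from the fitted values $m_{\hat\theta}(X_{i-1})$ and from the residuals $X_i-m_{\hat\theta}(X_{i-1})$. Replacing the second factor by the true innovation law gives $\breve F_c$. Put
\[
V_n=\sqrt n(\hat F_k-\hat F_c),\qquad \breve V_n=\sqrt n(\hat F_k-\breve F_c).
\]
Kim and Kim reject for large $\int V_n^2\pi$, where $\pi$ is a probability density.

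We allow a much larger class. Fix $\gamma>0$ and $\delta_n\le1$ with $n\delta_n\to\infty$. Let $\bar\theta$ be the point of $\gamma n^{-1/2}\mathbb Z^d$ nearest to $\hat\theta$. The {\it summary} consists of
\begin{itemize}
\item $\bar\theta$, $X_0$, $X_n$ and the exact order statistics of the sample;
\item the histogram of the residuals $X_i-m_{\bar\theta}(X_{i-1})$ with cells $[k\delta_n,(k+1)\delta_n)$, $k\in\mathbb Z$.
\end{itemize}
A sequence of tests $\psi_n\in[0,1]$ is {\it marginal} if, for each $\eta>0$, there are $\gamma$, $\delta_n$ and measurable functions $\psi_n'\in[0,1]$ of the summary with $\limsup\E|\psi_n-\psi_n'|\le\eta$ under (\ref{model}). It is {\it residual-free} if the histogram can be omitted. Lemma 5 shows that tests based on $V_n$ and $\breve V_n$ belong to these classes.

\subsection{Assumptions}

Write $X=X_0$, $Y=X_1$, $\epsilon=\epsilon_1$ and $U=m(X)$. Let $F$ be the law of $X$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The following hold throughout.

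\medskip
{\bf Assumption 1.} {\it The $\epsilon_i$ are $N(0,1)$. The function $m$ is not constant, and $|m(x)-m(x')|\le\rho|x-x'|$ with $0<\rho<1$.}

{\bf Assumption 2.} {\it Near $\theta_0$, $|m_\theta-m-(\theta-\theta_0)^\top\dot m|\le|\theta-\theta_0|^2R$, where $\dot m$ and $R$ are locally bounded and in $L^2(F)$. The matrix $J=\E\dot m(X)\dot m(X)^\top$ is invertible.}

{\bf Assumption 3.} {\it $\sqrt n(\hat\theta-\theta_0)=J^{-1}n^{-1/2}\sum_{i=1}^n\dot m(X_{i-1})\epsilon_i+\op(1)$.}
\medskip

Assumption 3 is the expansion of the least squares estimate. Under Assumption 1, the process is ergodic and $F$ has a positive continuous density. We set
\[
C=\rho^2/(1-\rho^2).
\]

Take $\tau>0$ and $g$ with $\E g(X)=0$ and $\E g(X)^2=1$. The local alternatives start from $X_0\sim F$ and have score $s$ as follows:
\begin{align}
X_i&=m(X_{i-1})+\tau g(X_{i-1})/\sqrt n+\epsilon_i, & s&=g(X)\epsilon;\label{mean}\\
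X_i&=m(X_{i-1})+\exp\{\tau g(X_{i-1})/\sqrt{2n}\}\epsilon_i, & s&=g(X)(\epsilon^2-1)/\sqrt2.\label{vol}
\end{align}
In (\ref{mean}) we require $g(X)$ to be uncorrelated with $U$ and $\dot m(X)$. If the null family has a free intercept and a free scale factor, this only removes changes that the null model can absorb. Expectation under the alternative is written $\E_\tau$.

Let $\mathcal H$ be the Hilbert space of square-integrable $v(X,Y)$ with $\E[v|X]=0$, and put $S_n(v)=n^{-1/2}\sum_{i=1}^nv(X_{i-1},X_i)$. Then $\E S_n(v)^2=\|v\|^2$. By the martingale central limit theorem, the $S_n(v)$ are jointly asymptotically normal with covariances $\langle v,w\rangle$. Expanding the normal likelihood and using the ergodic theorem gives the likelihood ratio
\begin{equation}\label{lan}
\Lambda_n=\exp\{\tau S_n(s)-\tau^2/2+\op(1)\}.
\end{equation}
Its limit has mean one, so $\Lambda_n$ is uniformly integrable.

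For $h\in L^2(F)$, define $\bar h(u)=\E h(u+\epsilon)$ and
\[
D_0h=h(Y)-\bar h(U),\qquad Dh=D_0h-\E[D_0h|\epsilon].
\]
We use three subspaces of $\mathcal H$:
\[
\mathcal D=\{D_0h\},\qquad\mathcal E=\{a(\epsilon)\in\mathcal H\},\qquad\mathcal T=\{c^\top\dot m(X)\epsilon:c\in\R^d\}.
\]
Let $\mathcal S$ and $\mathcal S_0$ be the closures of $\mathcal D+\mathcal E+\mathcal T$ and $\mathcal D+\mathcal T$. With $\Pi$ denoting orthogonal projection, put
\[
e=\|\Pi_{\mathcal S}s\|^2,\qquad e_0=\|\Pi_{\mathcal S_0}s\|^2.
\]
Both scores are orthogonal to $\mathcal E+\mathcal T$. The score test therefore has limiting power $\Phi(\tau-z_\alpha)$, even with $\theta_0$ estimated. Limiting power $\Phi(\tau\sqrt e-z_\alpha)$ means Pitman efficiency $e$ relative to it.

Finally, let $H_j$ be the Hermite polynomials, with $\E H_j(\epsilon)^2=j!$. For $v\in\mathcal H$, put $v_j(X)=\E[vH_j(\epsilon)|X]$. Then
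\begin{equation}\label{pars}
\begin{gathered}
\|v\|^2=\sum_{j\ge1}\E v_j(X)^2/j!,\\
(D_0h)_j=\bar h^{(j)}(U),\qquad (Dh)_j=\bar h^{(j)}(U)-\E\bar h^{(j)}(U).
\end{gathered}
\end{equation}

\subsection{An inequality for the fitted values}

{\bf Lemma 1.} Let $Z\sim N(0,1)$. Then $U$ has the law of $T(Z)$ for a non-decreasing $\sqrt C$-Lipschitz function $T$, and $\Var f(U)\le C\,\E f'(U)^2$ for smooth $f$. Moreover, a locally absolutely continuous $f$ with $f'\in L^2(F)$ lies in $L^2(F)$.

\medskip
proof) Start (\ref{model}) from $X_{-k}=0$. Changing the innovations by $d_0,d_{-1},\ldots$ changes $X_0$ by at most $\sum_j\rho^j|d_{-j}|$. So $X_0$ is a $(1-\rho^2)^{-1/2}$-Lipschitz function of a standard normal vector, and $m(X_0)$ is a $\sqrt C$-Lipschitz one.

By Gaussian isoperimetry (Borell 1975), the $t$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$. Hence, if $q$ is the quantile function of an $L$-Lipschitz function of the vector, $q\circ\Phi$ is $L$-Lipschitz. This property survives the weak limit $k\to\infty$. Both $U$ and $X$ are thus monotone Lipschitz images of $Z$, and the Gaussian Poincar\'e inequality gives the other claims. \hfill$\Box$

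\medskip
{\bf Lemma 2.} Let $\E g(X)=\E g(X)U=0$ and $\E g(X)^2=1$. There is $c_g\le C/2$ such that
\[
\big(\E g(X)f(U)\big)^2\le c_g\Var f'(U)
\]
for all smooth $f$ with $f,f'$ of polynomial growth. One has $c_g<C/2$ unless
\begin{equation}\label{ext}
m\text{ is affine with slope }\pm\rho,\qquad g(X)=\pm\frac1{\sqrt2}H_2\Big(\frac{X-\E X}{\sqrt{\Var X}}\Big).
\end{equation}

proof) Put $r(z)=\E[g(X)|U=T(z)]$ and expand $r=\sum_{j\ge1}r_jH_j/\sqrt{j!}$, so that $\sum r_j^2\le1$. Let $w=\sum_{j\ge1}r_jH_{j-1}/\sqrt{j!}$. In what follows $r$, $w$ and $T$ are evaluated at $Z$. Gaussian integration by parts gives
\[
\E g(X)f(U)=\E\, rf(T)=\E\, wT'f'(T).
\]
The choice $f(u)=u$ shows that $\E wT'=0$. We may therefore center $f'(T)$, and the Cauchy--Schwarz inequality gives the claim with $c_g=\E w^2T'^2$. Since $0\le T'\le\sqrt C$ and $\E wT'=0$,
\[
c_g\le\sqrt C\,\E w^2T'\le\sqrt C\,\E(w-\E w)^2T'\le C\,\Var\, w=C\sum_{j\ge2}\frac{r_j^2}{j}\le\frac C2.
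\]
Equality forces $r=\pm H_2/\sqrt2$, $g(X)=\E[g(X)|U]$, and $T'=\sqrt C$ almost everywhere. Then $U$ and $X$ are normal with variances $C$ and $1+C$. For an independent copy $X'$ of $X$, this gives $\E(m(X)-m(X'))^2=\rho^2\E(X-X')^2$. So the Lipschitz inequality is an identity, and (\ref{ext}) follows. \hfill$\Box$

\subsection{Rearranging the path}

For a triple of transitions $\xi=((x_1,y_1),(x_2,y_2),(x_3,y_3))$, with indices modulo 3, define
\begin{gather*}
\xi^*=((x_1,y_2),(x_3,y_1),(x_2,y_3)),\\
\Delta v(\xi)=\sum_{a=1}^3[v(x_a,y_a)-v(x_a,y_{a+1})].
\end{gather*}
If these transitions occur in a path in this order, exchanging the two stretches between them turns $\xi$ into $\xi^*$. The order statistics do not change. The three residuals are merely permuted when
\begin{equation}\label{hex}
y_a=z+m(x_a)+m(x_{a-1}),\qquad a=1,2,3.
\end{equation}

{\bf Lemma 3.} Let $v\in\mathcal H$.

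(i) If $\Delta v=0$ on the triples (\ref{hex}) for almost all $(x_1,x_2,x_3,z)$, then $v\in\mathcal D+\mathcal E$.

(ii) If $\Delta v=0$ almost everywhere on $\R^6$, then $v\in\mathcal D$.

\medskip
proof) (i) Put $\tilde v(x,z)=v(x,m(x)+z)$. For almost all $(x_2,x_3)$, the hypothesis says that
\[
\tilde v(x,z+m(x_3))-\tilde v(x,z+m(x_2))
\]
is a locally integrable function of $z+m(x)$ plus one of $z$. Take $p,q\in C_c^\infty$ with $\int pm'=0$. Both kinds of function integrate to zero against $p'(x)q(z)-p(x)m'(x)q'(z)$. Hence the smooth function
\[
u\mapsto\iint\tilde v(x,z)[p'(x)q(z-u)-p(x)m'(x)q'(z-u)]\,dx\,dz
\]
is constant on the range of $m$, which is a non-degenerate interval. Differentiating at an interior point and translating $q$ gives $\iint\tilde v\,[p'q'-pm'q'']=0$. By truncation this extends to $q=H_{j-1}\varphi$, so
\[
\int(p'v_j+pm'v_{j+1})\,dx=0,\qquad j\ge1.
\]

Fix $p_0\in C_c^\infty$ with $\int p_0m'=1$. Put $a_1=0$ and $a_{j+1}=\int(p_0'v_j+p_0m'v_{j+1})$ for $j\ge1$. Then $a_{j+1}^2=O(\E v_j^2+\E v_{j+1}^2)$, so $a(\epsilon)=\sum a_jH_j(\epsilon)/j!$ belongs to $\mathcal E$. The functions $w_j=v_j-a_j$ satisfy $w_j'=m'w_{j+1}$ in the weak sense. This also holds for $j=0$ with $w_0(x)=\int_0^xm'w_1$, and $w_0\in L^2(F)$ by Lemma 1.

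Let $w=v-a(\epsilon)+w_0(X)$. The Hermite generating function gives
\[
\int w(x,y')\varphi(y'-y)\,dy'=\sum_{j\ge0}w_j(x)\frac{(y-m(x))^j}{j!}.
\]
The $k$th partial sum has $x$-derivative $m'w_{k+1}(y-m)^k/k!$. Since $\E w_j^2=O(j!)$, the series converges locally in $L^2(dx)$ and these derivatives tend to zero. So the left side does not depend on $x$. Convolution with $\varphi$ is injective, whence $w=h(Y)$ with $h\in L^2(F)$. Conditioning on $X$ gives $w_0(X)=\bar h(U)$, and $v=D_0h+a(\epsilon)$.

(ii) Fixing the second and third transitions gives $v=h(Y)-c(X)$. Since $\E[v|X]=0$, we have $c=\bar h\circ m$ and $c'=m'v_1\in L^2(F)$. By Lemma 1, $c\in L^2(F)$, and so $h\in L^2(F)$. \hfill$\Box$

\medskip
The next lemma combines the splitting of Nummelin (1978), block switches as in Diaconis and Freedman (1980), and the antisymmetric functions of Stein (1986).

\medskip
{\bf Lemma 4.} Let $\theta_n\to\theta_0$ be deterministic. Let $\chi_n\in[0,1]$ be a measurable function of $X_0$, $X_n$, the order statistics and the histogram of the residuals at $\theta_n$. For all $v,w\in\mathcal H$ with $v\perp\mathcal D+\mathcal E$,
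\begin{equation}\label{stein}
\E\big[\chi_n\exp\{\ii S_n(w)\}\,\big(S_n(v)-\ii\langle v,w\rangle\big)\big]\to0.
\end{equation}
If $\chi_n$ does not use the histogram, $v\perp\mathcal D$ suffices.

\medskip
proof) Since $S_n$ is an isometry, the $v\in\mathcal H$ that satisfy (\ref{stein}) for all $w$ form a closed subspace $\mathcal K$. To verify membership it suffices to use continuous $w$, which are dense in $\mathcal H$. We construct an element of $\mathcal K$ from each continuous, compactly supported function $\beta$ on $\R^4$.

\smallskip
{\it Step 1: an antisymmetric kernel.} Put $\kappa=(\delta_n/n)^{1/2}$, so that $\kappa\to0$, $n\kappa\to\infty$ and $\kappa/\delta_n\to0$. With $u_a=m_{\theta_n}(x_a)$ and $z_a=y_a-u_a-u_{a-1}$, define
\[
B(\xi)=\kappa^{-2}\beta(x_1,x_2,x_3,z_1)\,1\{|z_2-z_1|\le\kappa/2,\ |z_3-z_1|\le\kappa/2\}.
\]
Choose a compact interval $I$ such that $I^6$ contains the support of $B$ for all large $n$. Let $Q$ be the product of $F(\cdot|I)$ and the uniform law on $I$. In this step $\xi\sim Q^3$. The involution $\xi\mapsto\xi^*$ preserves this law.

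Let $G$ be the event that the residuals at $\theta_n$ of $\xi$ and of $\xi^*$ have the same histogram. Let $B^\circ$ be the sum of $B$ over the three cyclic shifts of $\xi$, and set
\[
A(\xi)=1_G\,[B^\circ(\xi)-B^\circ(\xi^*)],\qquad A_1=\E[A|\xi_1].
\]
Then $A$ is cyclically symmetric, $A(\xi^*)=-A(\xi)$, and $\E A=0$. Integrating $|B|$ over any one $y$-coordinate gives $O(\kappa^{-1})$, and over any two gives $O(1)$. Hence, uniformly,
\begin{equation}\label{mom}
|A|=O(\kappa^{-2}),\quad\E\big[|A|\,\big|\,\xi_a,\xi_{a'}\big]=O(\kappa^{-1}),\quad\E\big[|A|\,\big|\,\xi_a\big]=O(1).
\end{equation}

The residuals of $\xi$ are $z_{a+1}+u_a$, and those of $\xi^*$ are $z_a+u_a$. On the support of $B$, the event $G$ can fail only if some $z_1+u_a$ is within $\kappa$ of $\delta_n\mathbb Z$. Thus $\E|B|1_{G^c}=O(\kappa/\delta_n)\to0$.

The conditional mean of $B$ given any pair $(x_a,y_{a'})$ is bounded. It converges pointwise, because $\beta$ is continuous and $m_{\theta_n}\to m$ locally uniformly. It follows that $A_1$ converges in $L^2(Q)$ to a bounded function $A_\infty$ with mean zero. By symmetry, $\int A_1f\,dQ=\E[1_GB\,\Delta f]$. In the limit,
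\begin{equation}\label{dual}
\int A_\infty f\,dQ=(|I|F(I))^{-3}\int\beta\,\Delta f\;F(dx_1)F(dx_2)F(dx_3)\,dz,
\end{equation}
where $\Delta f$ is evaluated on (\ref{hex}). This holds first for continuous $f$. It extends to $L^2(Q)$, on which both sides are bounded functionals.

\smallskip
{\it Step 2: independent transitions.} Choose $c_0>0$ with $\varphi(y-m(x))\ge c_0$ on $I^2$. Given the path, mark each transition $(x,y)$ independently with probability $c_01_{I^2}(x,y)/\varphi(y-m(x))$. Let $1\le t_1<t_2<\cdots$ be the marked times, and put $\zeta_l=(X_{t_l-1},X_{t_l})$.

Given a mark and the past, the new state is uniform on $I$. So the tours $(X_{t_l},\ldots,X_{t_{l+1}-1})$, $l\ge1$, are iid and independent of the initial stretch. By the ergodic theorem, the last point of a tour has law $F(\cdot|I)$. Likewise the number $M_n$ of marks up to time $n$ satisfies $M_n/n\to\lambda=c_0|I|F(I)$. Choose integers $N$ with $2N/n\to\lambda$ such that $\Omega_n=\{t_{2N+1}\le n\}$ has probability tending to one.

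Fix $\nu\in\{0,1\}$ and put $\xi_l=\zeta_{2l+\nu}$ for $l\ge1$. These transitions involve disjoint pairs of tours, so they are iid with law $Q$.

\smallskip
{\it Step 3: switching.} For $j<k<l\le N$, exchange the stretch between $\xi_j$ and $\xi_k$ with the stretch between $\xi_k$ and $\xi_l$. This is a fixed permutation of tours, so it preserves the law of the marked path. It also preserves $\Omega_n$. Afterwards $(\xi_j,\xi_k,\xi_l)^*$ occupies the positions $(j,j+l-k,l)$.

Let $W=1_{\Omega_n}\chi_n\exp\{\ii S_n(w)\}$. Where $A(\xi_j,\xi_k,\xi_l)\ne0$, the switch multiplies $W$ by $\exp\{-\ii\Delta w/\sqrt n\}$. The map $(j,k,l)\mapsto(j,j+l-k,l)$ is a bijection. Summing over $j<k<l\le N$, the antisymmetry of $A$ therefore gives
\[
\E\Big[W\sum A\,\big(1+\exp\{-\ii\Delta w/\sqrt n\}\big)\Big]=0.
\]
Since $\Delta w$ is bounded on $I^6$ and $\E|A|=O(1)$,
\begin{equation}\label{sw}
\E\Big[W\Big(2\sum A-\ii n^{-1/2}\sum A\,\Delta w\Big)\Big]=O(n^2).
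\end{equation}

By (\ref{mom}), the second- and third-order Hoeffding components of either sum have variance $O(n^4/\kappa+n^3/\kappa^2)=o(n^5)$. The first-order components have variance $O(n^5)$. Also $\E[A\,\Delta w]=6\int A_1w\,dQ$. Hence, in $L^2$,
\begin{align*}
\sum A&=\binom{N-1}2\sum_{l\le N}A_1(\xi_l)+o(n^{5/2}),\\
\sum A\,\Delta w&=6\binom N3\int A_1w\,dQ+O(n^{5/2}).
\end{align*}
Divide (\ref{sw}) by $2\sqrt n\binom{N-1}2$, replace $A_1$ by $A_\infty$, and add the results for $\nu=0,1$:
\begin{equation}\label{mark}
\E\Big[W\Big(\frac1{\sqrt n}\sum_{l=2}^{2N+1}A_\infty(\zeta_l)-\ii\lambda\int A_\infty w\,dQ\Big)\Big]\to0.
\end{equation}

\smallskip
{\it Step 4: removing the marks.} We have $M_n-2N=\op(n)$ and $M_n\le n$. Apply the Kolmogorov and Doob maximal inequalities to each parity. They show that the sum in (\ref{mark}) may run over $1\le l\le M_n$, with an error $o(\sqrt n)$ in $L^1$, and that $1_{\Omega_n}$ may be dropped. Averaging over the marks given the path now yields (\ref{stein}) for
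\[
v_\beta(x,y)=c_01_{I^2}(x,y)A_\infty(x,y)/\varphi(y-m(x)),
\]
since $\E[v_\beta f]=\lambda\int A_\infty f\,dQ$. The operator $\Delta$ annihilates functions of $x$, so (\ref{dual}) shows that $v_\beta\in\mathcal H$. Thus $v_\beta\in\mathcal K$.

If $f\in\mathcal H$ is orthogonal to $\mathcal K$, then (\ref{dual}) vanishes for every $\beta$. Lemma 3(i) gives $f\in\mathcal D+\mathcal E$, which proves the first claim. Without the histogram, repeat the argument with $G$ the whole space and $B$ any fixed continuous, compactly supported function on $\R^6$. Then $f\perp\mathcal K$ implies $\Delta f=0$ almost everywhere, and Lemma 3(ii) applies. \hfill$\Box$

\section{Specification Tests}

We first check that the convolution-type tests are covered. The statistic of Kim and Kim corresponds to $\Gamma(V)=(\int V^2\pi)^{1/2}$ below.

\medskip
{\bf Lemma 5.} Let the functional $\Gamma$ be Lipschitz for the supremum norm. Suppose that, under (\ref{model}), the critical values $c_n$ tend to a constant $c$ in probability, and $\Gamma(V_n)$ has a limit law with no atom at $c$. Then $1\{\Gamma(V_n)>c_n\}$ is marginal. With $\breve V_n$ in place of $V_n$, it is residual-free.

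\medskip
proof) Let $\mathbb F_\theta$ be the empirical distribution function of the residuals at $\theta$. Under Assumptions 1 and 2, the residual empirical expansion of Koul (1996) gives, for each $M$,
\[
\sup_{x,\ |\theta-\theta_0|\le M/\sqrt n}\big|\mathbb F_\theta(x)-\mathbb F_{\theta_0}(x)-\varphi(x)(\theta-\theta_0)^\top\E\dot m(X)\big|=\op(n^{-1/2}).
\]
Now $\hat F_c(x)$ is the average of $\mathbb F_{\hat\theta}(x-bt-m_{\hat\theta}(X_{j-1}))$ over $j$ and $t\sim K*K$. Replace $\hat\theta$ by $\bar\theta$, and round the residuals with $\delta_n=n^{-3/4}$. The $j$th argument moves by at most
\[
|\hat\theta-\bar\theta|\,|\dot m(X_{j-1})|+O_{\mathbb P}(n^{-1})R(X_{j-1})+\delta_n,
\]
which is $\op(1)$ uniformly in $j$. Use the expansion and the asymptotic equicontinuity of $\sqrt n(\mathbb F_{\theta_0}-\Phi)$. They show that $V_n$ changes by at most $O(\gamma)+\op(1)$ in supremum norm. The new process is a function of the summary, and we compare its $\Gamma$-value with $c$. The limiting probability that the decision changes tends to zero with $\gamma$. For $\breve V_n$, replace $\mathbb F_\theta$ by $\Phi$. \hfill$\Box$

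\medskip
The next two theorems identify $e$ and $e_0$ as the best Pitman efficiencies. Both apply to (\ref{mean}) and to (\ref{vol}).

\medskip
{\bf Theorem 1A.} If $\psi_n$ is marginal and $\limsup\E\psi_n\le\alpha$, then
\[
\limsup\E_\tau\psi_n\le\Phi(\tau\sqrt e-z_\alpha).
\]
If $\psi_n$ is residual-free, $e$ can be replaced by $e_0$.

\medskip
proof) Since $\Lambda_n$ is uniformly integrable and the bound is continuous in $\alpha$, we may assume that $\psi_n$ is a function of the summary. Let $\theta_{n,0}$ be the grid point nearest to $\theta_0$, and put $\theta_{n,k}=\theta_{n,0}+\gamma k/\sqrt n$. Then
\[
\psi_n=\sum_{k\in\mathbb Z^d}\chi_{n,k}1\{\bar\theta=\theta_{n,k}\},
\]
where Lemma 4 applies to each $\chi_{n,k}$. Put $s^*=\Pi_{\mathcal S}s$ and $s^\perp=s-s^*$.

Every subsequence has a further subsequence along which $\sqrt n(\theta_{n,0}-\theta_0)$ converges and
\[
\big((\chi_{n,k})_k,\ \sqrt n(\hat\theta-\theta_0),\ S_n(s^*),\ S_n(s^\perp)\big)\Rightarrow\big((\chi_k)_k,L,Z^*,Z^\perp\big).
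\]
The vector $L$ has a density. So, jointly with these, $\psi_n\Rightarrow\psi=\sum_k\chi_k1\{L\in I_k\}$, where the $I_k$ are the limiting grid cells.

Fix $c\in\R^d$ and $c'\in\R$, and let
\[
f(t)=\E\big[\chi_k\exp\{\ii(c^\top L+c'Z^*+tZ^\perp)\}\big].
\]
Apply Lemma 4 with $v=s^\perp$ and $w=c^\top J^{-1}\dot m(X)\epsilon+c's^*+ts^\perp$. Here $\langle v,w\rangle=t(1-e)$, so $f'(t)=-t(1-e)f(t)$. Hence $f(t)=f(0)\exp\{-t^2(1-e)/2\}$. Under the measure with density proportional to $\chi_k$, the variable $Z^\perp$ is therefore $N(0,1-e)$ and independent of $(L,Z^*)$.

Integrate out $Z^\perp$ for each $k$. By (\ref{lan}),
\[
\E_\tau\psi_n\to\E\big[\psi\exp\{\tau Z^*+\tau Z^\perp-\tau^2/2\}\big]=\E\big[\psi\exp\{\tau Z^*-\tau^2e/2\}\big].
\]
Since $Z^*\sim N(0,e)$ and $\E\psi\le\alpha$, the Neyman--Pearson lemma gives the bound. For residual-free tests, use $\mathcal S_0$ in place of $\mathcal S$. \hfill$\Box$

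\medskip
{\bf Theorem 1B.} Let $nb^4\to0$ and $e>0$. Suppose that the span of the components of $\dot m$ contains the constants or equals the span of $m$. Then marginal tests of asymptotic level $\alpha$ based on linear functionals of $V_n$ have limiting power arbitrarily close to $\Phi(\tau\sqrt e-z_\alpha)$. If $e_0>0$, the same holds for residual-free tests, $\breve V_n$ and $e_0$, without the condition on $\dot m$.

\medskip
proof) For $h\in C_c^\infty$, let $\Gamma(V)=-\int h'V$. Then
\[
\frac{\Gamma(V_n)}{\sqrt n}=\frac1n\sum_ih(X_i)-\frac1{n^2}\sum_{i,j}h\big(m_{\hat\theta}(X_{j-1})+X_i-m_{\hat\theta}(X_{i-1})\big)+O(b^2).
\]
At $\theta_0$, Fourier inversion writes the double average as an integral of a product of two empirical characteristic functions. Their errors are $o(1)$ and $O(n^{-1/2})$ in $L^2$, so the product of the errors contributes $\op(n^{-1/2})$. The remaining terms contribute $S_n(Dh)$ to $\Gamma(V_n)$.

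The first-order Taylor coefficient of the double average in $\theta$ tends to $\mathrm{Cov}(\bar h'(U),\dot m(X))=\langle Dh,\dot m(X)\epsilon\rangle$. The Taylor remainder is $O_{\mathbb P}(1/n)$. By Assumption 3,
\[
\Gamma(V_n)=S_n(v)+\op(1),\qquad v=(1-\Pi_{\mathcal T})Dh.
\]
For $v\neq0$, the test with critical value $z_\alpha\|v\|$ is marginal by Lemma 5. By Le Cam's third lemma, its limiting power is $\Phi(\tau\langle v,s\rangle/\|v\|-z_\alpha)$.

It remains to approximate $s^*=\Pi_{\mathcal S}s$ by such $v$. Since $s^*\perp\mathcal E+\mathcal T$, the operator $(1-\Pi_{\mathcal T})(1-\Pi_{\mathcal E})$ fixes $s^*$. This operator sends $D_0h$ to $v$ and annihilates $\mathcal E$. If the constants are in the span of $\dot m$, it annihilates $\mathcal T$ as well. In the other case it sends $\mathcal T$ to multiples of $(1-\Pi_{\mathcal T})Dh$ with $h(y)=y^2/2$, for which $Dh=(U-\E U)\epsilon$. The claim follows because $C_c^\infty$ is dense in $L^2(F)$.

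For $\breve V_n$, the same expansion gives $v=(1-\Pi_{\mathcal T})D_0h$. These elements are dense in $\mathcal S_0\cap\mathcal T^\perp$, which contains $\Pi_{\mathcal S_0}s$. \hfill$\Box$

\medskip
We can now prove the main result.

\medskip
{\bf Theorem 2.} For every mean alternative (\ref{mean}), with $g(X)$ orthogonal to $1$, $U$ and $\dot m(X)$,
\[
e\le\rho^2,\qquad e_0\le\frac{3\rho^4}{1+\rho^2+\rho^4}.
\]
In each inequality, equality holds if and only if (\ref{ext}) holds.

\medskip
proof) The quantity $e$ is the supremum of $\langle v,s\rangle^2/\|v\|^2$ over non-zero
\[
v=D_0h+a(\epsilon)+c^\top\dot m(X)\epsilon,\qquad h\in C_c^\infty.
\]
The quantity $e_0$ is the same supremum with $a=0$. Up to additive constants, which vanish if $a=0$,
\[
v_1=\bar h'(U)+c^\top\dot m(X),\qquad v_2=\bar h''(U),\qquad v_3=\bar h'''(U).
\]
Put $t=\langle v,s\rangle=\E gv_1=\E g(X)\bar h'(U)$. Then $t^2\le\E v_1^2$, and $t^2\le c_g\Var\,\bar h''(U)$ by Lemma 2. If $c_g=0$, then $e=e_0=0$. Otherwise (\ref{pars}) gives
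\[
\|v\|^2\ge t^2\Big(1+\frac1{2c_g}\Big)\ge t^2\Big(1+\frac1C\Big)=\frac{t^2}{\rho^2}.
\]
If $a=0$, Lemma 1 also gives $\E v_3^2\ge\Var\,\bar h''(U)/C$. Therefore
\[
\|v\|^2\ge t^2\Big(1+\frac1{2c_g}+\frac1{6Cc_g}\Big)\ge t^2\Big(1+\frac1C+\frac1{3C^2}\Big)=t^2\,\frac{1+\rho^2+\rho^4}{3\rho^4}.
\]
The constant $c_g$ does not depend on $v$, so both bounds are strict unless (\ref{ext}) holds.

Under (\ref{ext}), $U\sim N(\mu,C)$ for some $\mu$. Take $h(y)=(y-\mu)^3-3(1+C)(y-\mu)$, so that $\bar h(u)=(u-\mu)^3-3C(u-\mu)$. By (\ref{pars}),
\begin{gather*}
\langle Dh,s\rangle^2=\langle D_0h,s\rangle^2=18C^2,\\
\|Dh\|^2=18C^2+18C,\qquad\|D_0h\|^2=18C^2+18C+6.
\end{gather*}
These give equality in both bounds. \hfill$\Box$

\medskip
{\bf Theorem 3.} For a volatility alternative (\ref{vol}), let $r$ be the correlation of $g(X)$ and $m(X)$. Then
\[
r^2(1-\rho^2)\le e\le r^2+(1-r^2)\frac{3\rho^2}{2+\rho^2}.
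\]

proof) Let $\tilde U$ be $U$ standardized. The upper bound is trivial if $r^2=1$. Otherwise write $g(X)=r\tilde U+\sqrt{1-r^2}\,g_0(X)$, where Lemma 2 applies to $g_0$. For $v$ as in the last proof, put $t_1=\E\tilde Uv_2$ and $t_0=\E g_0v_2$. Then
\[
\langle v,s\rangle=(rt_1+\sqrt{1-r^2}\,t_0)/\sqrt2.
\]
By (\ref{pars}) and Lemma 2 with $f=\bar h''$,
\[
\|v\|^2\ge\frac{\E v_2^2}2+\frac{\Var\, v_3}6\ge\frac12\Big[t_1^2+\Big(1+\frac2{3C}\Big)t_0^2\Big].
\]
The Cauchy--Schwarz inequality gives the upper bound, since $3C/(3C+2)=3\rho^2/(2+\rho^2)$.

For the lower bound, choose a cubic $h$ with $\bar h''(U)=\tilde U+\text{constant}$. Fix the constant so that $\bar h'(U)$ is uncorrelated with $U$. Lemma 2, applied to the standardized version of $\bar h'(U)$ and to $f=\bar h'$, gives $\Var\,\bar h'(U)\le C/2$. Hence $\|Dh\|^2\le(1+C)/2$, while $\langle Dh,s\rangle^2=r^2/2$. So $e\ge r^2/(1+C)=r^2(1-\rho^2)$. \hfill$\Box$

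\medskip
{\bf Remark 1.} Case (\ref{ext}) occurs in the family $\theta_1+\theta_2x$, to which Theorem 1B applies. The quadratic $g$ is an $L^2(F)$-limit of bounded Lipschitz directions with the same orthogonality properties, and $e$ and $e_0$ are continuous in $g$. The constants thus remain best possible among alternatives that are themselves contractive.

{\bf Remark 2.} Some rounding in the summary is necessary. Take $m_\theta(x)=\theta x$ and $\bar\theta\notin\{0,-1\}$. Almost surely, $X_k-\bar\theta X_j$ equals a residual only when $k=j+1$, so the exact residuals and the order statistics reveal the whole path. We do not determine the smallest cell width for which Theorem 1A holds. Nor do we treat non-normal innovations.

\section{The simulation design of Kim and Kim}

Kim and Kim take $m_\theta(x)=\theta|x|$ with $\theta_0=0.3$, normal innovations and least squares. Assumptions 1--3 hold with $\rho=0.3$, and so does the condition on $\dot m$ in Theorem 1B.

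Their power study uses a fixed ARCH alternative. Its local version is (\ref{vol}) with $g(x)$ proportional to $x^2-\E X^2$. By the symmetry of $\epsilon_i$, the chain $|X_i|$ has the same transitions as the absolute value of a linear auto-regression. Hence $|X|$ is half-normal, and
\[
r^2=\mathrm{Corr}(|Z|,Z^2)^2=\frac1{\pi-2}.
\]
Theorems 2 and 3 give the following values.

\begin{center}
\begin{tabular}{llll}
\hline
Null mean & Direction & Tests & Best efficiency\\
\hline
$0.3|x|$ & ARCH & marginal & between $0.79$ and $0.90$\\
$0.3x$ & ARCH & marginal & at most $0.13$\\
either & any $g$ allowed in (\ref{mean}) & marginal & at most $0.09$\\
either & any $g$ allowed in (\ref{mean}) & residual-free & at most $0.0222$\\
\hline
\end{tabular}
\end{center}

Their design is thus favorable to marginal tests, because the volatility direction is nearly collinear with the null mean. Against the mean misspecifications of the same model, no choice of kernel, bandwidth, weight or functional within the marginal class recovers more than nine percent of the information.

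\section*{References}
{\small
\begin{description}
\item A\"it-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. {\it Rev. Financ. Stud.} 9.
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. {\it Probab. Theory Related Fields} 131.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Invent. Math.} 30.
\item Brown, L. D. (1982). A proof of the central limit theorem motivated by the Cram\'er--Rao inequality. In {\it Statistics and Probability: Essays in Honor of C. R. Rao}.
\item Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\it J. Funct. Anal.} 214.
\item Corradi, V. and Swanson, N. R. (2005). Bootstrap specification tests for diffusion processes. {\it J. Econometrics} 124.
\item Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. {\it Ann. Probab.} 8.
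\item Escanciano, J. C. (2009). On the lack of power of omnibus specification tests. {\it Econometric Theory} 25.
\item Janssen, A. (2000). Global power functions of goodness of fit tests. {\it Ann. Statist.} 28.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited. arXiv:2503.14619.
\item Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. {\it Probab. Theory Related Fields} 129.
\item Kessler, M., Schick, A. and Wefelmeyer, W. (2001). The information in the marginal law of a Markov chain. {\it Bernoulli} 7.
\item Kim, K. H. and Kim, J. (2016). Specification test based on convolution-type distribution function estimates for non-linear auto-regressive processes. arXiv:1603.00800.
\item Kim, K. H., Koul, H. L. and Kim, J. (2023). A specification test based on convolution-type distribution function estimates for non-linear autoregressive processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}.
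\item Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. {\it Econometric Theory} 31.
\item Koul, H. L. (1996). Asymptotics of some estimators and sequential residual empiricals in nonlinear time series. {\it Ann. Statist.} 24.
\item Martin, V., Nishiyama, Y. and Stachurski, J. (2011). A goodness of fit test for ergodic Markov processes. KIER Discussion Paper 787.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. {\it Z. Wahrsch. Verw. Gebiete} 43.
\item Pritsker, M. (1998). Nonparametric density estimation and tests of continuous time interest rate models. {\it Rev. Financ. Stud.} 11.
\item Stein, C. (1986). {\it Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\end{description}}

\end{document}
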